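\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\begin{document}
\title{Short Proofs for Fair Division of Chores\\ with Budget Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Short Proofs for Chores with Budget Constraints}
\institute{}
\maketitle

\begin{abstract}
We consider chores with additive, agent-independent sizes and disutilities, to
be divided among agents with individual budgets and a housekeeper who takes what
is left. Elkind, Igarashi and Teh showed that a greedy algorithm,
\textsc{DensestFirst}, returns an EF2 allocation of indivisible chores. Their
proof, like the earlier one for goods, passes through six auxiliary results on
envy counts of fractional prefixes. We give a self-contained proof that consists
of one observation about the algorithm and one comparison of two step functions.
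It allows arbitrary tie-breaking, and shows that one of the two removed chores
can always be taken to be a largest one. We also reprove the other two general
theorems of their paper. For divisible chores, an explicit formula replaces a
sequence of linear programs. For the existence of EFX allocations, we condense
the known argument.
\end{abstract}

\section{Introduction}
Three flatmates keep a list of household jobs. They agree on how long each job
takes and how unpleasant it is, but they have different numbers of free hours.
They settle on a rule: whoever has suffered least so far takes, among the
remaining jobs that fit her schedule, the one that is most unpleasant per hour.
A flatmate drops out when nothing fits, and the leftover jobs go to a paid
housekeeper. How fair is the outcome?

Elkind, Igarashi and Teh~\cite{EIT} proved that it is envy-free up to two chores
(EF2). That is, if part of someone's workload would fit into a flatmate's
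schedule, then, after two jobs are deleted, this part is no more unpleasant than
that flatmate's own workload. This is the central algorithmic theorem of their
paper. Although the rule takes one sentence to state, its known analyses take
several pages. Our purpose is to give a short one.

\subsection{Our Contributions}
All our theorems concern the model of~\cite{EIT}, recalled in
Section~\ref{sec:prelim}, in which sizes and disutilities are additive and
common to all agents. We present them in the order of that paper, and our proofs
invoke no earlier result.

Our main contribution, in Section~\ref{sec:ef2}, is a new proof of the EF2
theorem~\cite[Theorem~3]{EIT}. Given a set of chores to be compared with an
agent's bundle, we first delete a largest chore. We then lay the rest alongside
the bundle and delete the \emph{last} chore that is denser than something
opposite to it. Everything after this chore is dominated point by point. The
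first deletion guarantees that the agent had room for this chore, so everything
before it is bounded by the rule that the least burdened agent moves next.

Section~\ref{sec:efx} treats the existence of EFX
allocations~\cite[Theorem~1]{EIT}. Here we only shorten the known proof and
claim no new idea. Section~\ref{sec:ef1} uses the tools of
Section~\ref{sec:ef2} to recover EF1 for binary disutilities, identical sizes
and identical densities. Section~\ref{sec:div} gives a direct construction of
an envy-free allocation of divisible chores~\cite[Theorem~9]{EIT}.

\subsection{Related Work}
Budget-constrained fair division of goods was introduced by Wu et
al.~\cite{WLG}. With a common valuation, the fairness inequalities for goods are
the same as those for chores; only the party who is said to be envious changes.
Proofs for goods are therefore the natural point of comparison.

The closest work is that of Barman et al.~\cite{BKSSa}, who proved the EF2
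guarantee of the same algorithm for goods, together with the three EF1 cases
above. They count the items needed to remove envy between fractional prefixes of
equal size, use a discrete intermediate value argument to find the first prefix
where the count is two, and then control the remaining items by further lemmas.
The proof in~\cite{EIT} follows this plan, and we know of no shorter analysis in
the literature. We retain their idea of comparing two bundles along the size
axis. Our Lemma~\ref{lem:fit} plays the role of their Propositions~1 and~2, and
the sets $Y(z)$ in it were used by Gan et al.~\cite{GLW} to bound envy towards
unallocated goods. Setting aside a largest item of the comparison set is a
familiar device in the analysis of greedy knapsack algorithms; see,
e.g.,~\cite{FNS}. What we add is the combination of this device with a cut at
the last point of failure, which makes envy counts unnecessary.

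Recently, Hu et al.~\cite{HMZ} and Lim and Teh~\cite{LT} showed that even EF1
allocations can be computed in polynomial time. Their algorithms call a knapsack
approximation scheme and require a separate bound on the number of bundle
replacements. They do not yield a guarantee for \textsc{DensestFirst}.

The EFX argument is the minimal envied subset technique of Chaudhury et
al.~\cite{CKMS}, adapted to budgets by Barman et al.~\cite{BKSSb}. For divisible
items, the algorithms of~\cite{BKSSb,EIT} solve a sequence of linear programs,
and Barman, Caragiannis and Shyam~\cite{BCS} give a nonconstructive existence
proof by taking limits. The results of~\cite{BCS,BKSSb} concern goods and allow
agent-specific values and sizes, which our construction does not. Ours is the
simultaneous eating procedure of Bogomolnaia and Moulin~\cite{BM}, with budgets
as stopping times.

\section{Preliminaries}\label{sec:prelim}
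There are $n$ agents, indexed by $[n]=\{1,\dots,n\}$, and a set
$C=\{c_1,\dots,c_m\}$ of chores. Agent $j$ has a budget $B_j>0$. A chore $c$ has
a size $s(c)>0$, a disutility $d(c)\ge0$ and a density $\rho(c)=d(c)/s(c)$. The
index $n+1$ stands for the housekeeper, who has no budget. In statements about
running time, all numbers are rationals given in binary.

\subsection{Indivisible Chores}
We extend $s$ and $d$ additively to sets. An \emph{allocation} is a partition
$(A_1,\dots,A_{n+1})$ of $C$. It is \emph{feasible} if $s(A_j)\le B_j$ for every
$j\in[n]$.

\begin{definition}
Let $i$ range over $[n+1]$, $j$ over $[n]$, and $S$ over the subsets of $A_i$
with $s(S)\le B_j$. An allocation is \emph{EFX} if, for all such $i,j,S$, we
have $d(S\setminus\{c\})\le d(A_j)$ for every $c\in S$. It is \emph{EF$k$} if,
for all such $i,j,S$, we have $d(S\setminus R)\le d(A_j)$ for some
$R\subseteq S$ with $|R|\le k$.
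\end{definition}

\subsection{Divisible Chores}
A fractional bundle is a vector in $[0,1]^m$, and $s$ and $d$ extend linearly to
such vectors. An allocation is a list $(X_1,\dots,X_{n+1})$ of fractional
bundles that sum to the all-ones vector. It is feasible if $s(X_j)\le B_j$ for
every $j\in[n]$.

\begin{definition}
An allocation of divisible chores is \emph{envy-free (EF)} if $d(W)\le d(X_j)$
whenever $i\in[n+1]$, $j\in[n]$, $0\le W\le X_i$ coordinatewise, and
$s(W)\le B_j$.
\end{definition}

\section{Existence of EFX Allocations for Indivisible Chores}\label{sec:efx}
Call a set $T$ \emph{heavy} if some agent $k$ has $s(T)\le B_k$ and
$d(T)>d(A_k)$. A \emph{swap} gives an inclusion-minimal heavy subset of
$A_{n+1}$ to such an agent $k$ and returns her old bundle to the housekeeper.
Algorithm~1 of~\cite{EIT} starts with $A_{n+1}=C$ and swaps for as long as
possible.

\begin{theorem}\label{thm:efx}
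This process terminates with a feasible \emph{EFX} allocation.
\end{theorem}
\begin{proof}
A swap preserves feasibility, raises one agent's disutility and leaves those of
the other agents unchanged. So the process terminates, and a set that is not
heavy never becomes heavy. At the end no subset of $A_{n+1}$ is heavy. Nor is
any proper subset of an agent's bundle, since it was not heavy when she received
the bundle. Thus, if $c\in S\subseteq A_i$ and $s(S)\le B_j$, then
$S\setminus\{c\}$ is not heavy, whence $d(S\setminus\{c\})\le d(A_j)$. \qed
\end{proof}

\section{Computing EF2 Allocations for Indivisible Chores}\label{sec:ef2}
We now turn to Algorithm~\ref{alg:df}. Ties may be broken arbitrarily, so our
analysis covers the particular rules used in~\cite{EIT}.

\begin{algorithm}[h]
\caption{\textsc{DensestFirst}}\label{alg:df}
Set $A_1,\dots,A_n\leftarrow\emptyset$ and $A_{n+1}\leftarrow C$, and declare
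every agent live\;
\While{some agent is live and $A_{n+1}\ne\emptyset$}{
Select a live agent $k$ with minimum $d(A_k)$\;
$F\leftarrow\{c\in A_{n+1}: s(A_k)+s(c)\le B_k\}$\;
\eIf{$F=\emptyset$}{Agent $k$ ceases to be live\;}
{Move a densest chore of $F$ from $A_{n+1}$ to $A_k$\;}
}
\Return{$(A_1,\dots,A_{n+1})$}\;
\end{algorithm}

The output is feasible by construction. Every iteration uses up an agent or a
chore and takes $\mathcal O(n+m)$ arithmetic operations, for a total of
$\mathcal O((n+m)^2)$.

From now on, $(A_1,\dots,A_{n+1})$ denotes the output. Fix $i\in[n+1]$ and
$j\in[n]$, and for each chore $z$ put
\[
Y(z)=\{y\in A_j:\rho(y)\ge\rho(z)\}.
\]
The proof needs only the following fact about the run.

\begin{lemma}\label{lem:fit}
If $z\in A_i$ and $s(Y(z))+s(z)\le B_j$, then $i\ne n+1$, and the chores that
$i$ received before $z$ have total disutility at most $d(Y(z))$.
\end{lemma}
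\begin{proof}
As long as $z$ is with the housekeeper, $j$ is live and holds a subset of
$Y(z)$. Indeed, this is true initially, and if $j$ is selected in such a state
then $z\in F$, so she stays live and receives a chore at least as dense as $z$.
Hence the loop cannot end before $z$ is assigned. When $i$ is selected to
receive $z$, her disutility is at most that of the live agent $j$, which is at
most $d(Y(z))$. \qed
\end{proof}

\begin{theorem}\label{thm:ef2}
Algorithm~\ref{alg:df} returns an \emph{EF2} allocation. More precisely, let
$\emptyset\ne S\subseteq A_i$ with $s(S)\le B_j$, let $a$ be a chore of largest
size in $S$, and let $T=S\setminus\{a\}$. Then $d(T)\le d(A_j)$, or else
$i\ne n+1$ and $d(T\setminus\{z\})\le d(A_j)$ for some $z\in T$.
\end{theorem}
\begin{proof}
Form two rows along $[0,\infty)$, starting at $0$ and leaving no gaps, in which
each chore $c$ occupies a half-open interval of length $s(c)$. The first row
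lists $T$ in the order in which $i$ received its chores (in any order if
$i=n+1$). The second lists $A_j$ by nonincreasing density. Let $g(x)$ and $f(x)$
be the densities at position $x$ in the first and second row, respectively, each
taken to be $0$ past the end of its row. Integrating over the interval of a
chore gives its disutility. So if $g\le f$ everywhere, then $d(T)\le d(A_j)$.

Otherwise, let $z$ be the last chore of the first row whose interval $[b,e)$
contains a point $x$ with $f(x)<g(x)=\rho(z)$. The set $Y=Y(z)$ fills the
initial segment $[0,s(Y))$ of the second row, and $f\ge\rho(z)$ there. Therefore
$s(Y)\le x<e\le s(T)$, and so
\begin{equation}\label{eq:fit}
s(Y)+s(z)\le s(T)+s(a)\le B_j.
\end{equation}
By Lemma~\ref{lem:fit}, $i\ne n+1$ and $\int_0^b g\le d(Y)$. By the choice of
$z$, we have $g\le f$ on $[e,\infty)$. Since $s(Y)<e$, we conclude that
\[
d(T\setminus\{z\})=\int_0^b g+\int_e^\infty g
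\;\le\;\int_0^{s(Y)}f+\int_e^\infty f\;\le\;d(A_j).
\]
\qed
\end{proof}

\begin{remark}
The comparison with $A_j$ uses only the sizes and densities by which $j$ makes
her choices. The same proof therefore works when each agent $j$ has her own size
function $s_j$, disutilities remain common, and the sets compared with $A_j$ are
those with $s_j(S)\le B_j$. This extension is due to Barman et
al.~\cite[Theorem~5]{BKSSa}.
\end{remark}

\section{Computing EF1 Allocations in Special Cases for Indivisible Chores}
\label{sec:ef1}
The same tools give Theorems~4--6 of~\cite{EIT}, again for any tie-breaking.

\begin{theorem}\label{thm:ef1}
Algorithm~\ref{alg:df} returns an \emph{EF1} allocation if \emph{(a)} all
nonzero disutilities are equal, or \emph{(b)} all sizes are equal, or
\emph{(c)} all densities are equal.
\end{theorem}
\begin{proof}
Fix a nonempty $S\subseteq A_i$ with $s(S)\le B_j$.

(a) Scale the nonzero disutilities to $1$. Let $z_1,\dots,z_r$ be the chores of
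disutility $1$ in $S$, in order of receipt (by nondecreasing size if $i=n+1$).
Their sizes are nondecreasing, because any chore an agent takes was also an
option at her earlier turns. The set $Y(z_k)$ consists of the chores of $A_j$
with disutility $1$ and size at most $s(z_k)$, so these sets are nested. It
suffices to show that $|Y(z_k)|\ge k-1$ for all $k$. At the first $k$ where this
fails, $Y(z_k)$ has exactly $k-2$ chores, and the $\ell$-th smallest of them has
size at most $s(z_{\ell+1})$. Thus
$s(Y(z_k))+s(z_k)\le s(z_2)+\dots+s(z_k)\le B_j$. Lemma~\ref{lem:fit} now gives
$k-1\le d(Y(z_k))=k-2$, a contradiction.

(b) Repeat the proof of Theorem~\ref{thm:ef2} with $T=S$. The chore $a$ was
needed only in~\eqref{eq:fit}. With equal sizes, $s(Y)<s(S)$ already implies
$s(Y)+s(z)\le s(S)\le B_j$.

(c) Let $z$ be the last chore of $S$ that $i$ received (any chore of $S$ if
$i=n+1$). Here $Y(z)=A_j$. If $s(A_j)+s(z)\le B_j$, then Lemma~\ref{lem:fit}
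gives $d(S\setminus\{z\})\le d(A_j)$. Otherwise $s(S\setminus\{z\})<s(A_j)$, and
multiplying by the common density gives the same bound. \qed
\end{proof}

\begin{remark}
Identical budgets cannot be added to this list, as the following example of Gan
et al.~\cite[Section~3]{GLW} shows. Two agents have budget $4$, and $c_1,c_2,c_3$
have $(d,s)=(4,1),(2,2),(3,3)$. With the tie-breaking of~\cite{EIT} (lowest
agent index, smallest chore), the output is $A_1=\{c_1,c_3\}$ and
$A_2=\{c_2\}$, which is not EF1. So the two chores in Theorem~\ref{thm:ef2} are
needed, and Theorem~7 of~\cite{EIT} does not hold as stated. For identical
budgets, EF1 is obtained by stopping the whole algorithm the first time
$F=\emptyset$~\cite[Theorem~5.1]{GLW}.
\end{remark}

\section{Computing EF Allocations for Divisible Chores}\label{sec:div}
Index the chores by nonincreasing density, and let $B=\max_j B_j$. Agent $j$
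works during the time interval $[0,B_j)$, completing one unit of size per unit
of time. At every moment, all working agents work on the first unfinished chore,
if there is one. Each agent receives the fractions that she completes, and the
housekeeper receives what remains at time $B$.

\begin{theorem}\label{thm:div}
This allocation is feasible and \emph{EF}, and it can be computed in polynomial
time.
\end{theorem}
\begin{proof}
For $t\in[0,B)$, let $r(t)$ be the density of the chore in progress at time $t$,
or $0$ if all chores are finished. Then $r$ is nonnegative and nonincreasing,
$s(X_j)\le B_j$, and $d(X_j)=\int_0^{B_j}r$.

Let $0\le W\le X_i$ with $s(W)\le B_j$. If $i$ is an agent, she completes $W$
during a set of times of total length $s(W)$. If $i=n+1$, every chore appearing
in $W$ has density at most $r(t)$ for all $t<B$. In both cases
\[
d(W)\le\int_0^{s(W)}r\le d(X_j).
\]

To compute the allocation, set $t_0=0$, and for $k\in[m]$ let $t_k\in[0,B]$
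solve
\[
\sum_{j\in[n]}\min\{t_k,B_j\}
=\min\Big\{s(c_1)+\dots+s(c_k),\ \sum_{j\in[n]}B_j\Big\}.
\]
On $[0,B]$ the left-hand side is piecewise linear in $t_k$, with slopes in $[n]$
and breakpoints at the budgets. So $t_k$ is unique and can be found in
polynomial time. Chore $c_k$ is in progress during $[t_{k-1},t_k)$, and agent
$j$ receives the fraction
$(\min\{t_k,B_j\}-\min\{t_{k-1},B_j\})/s(c_k)$ of it. \qed
\end{proof}

\begin{remark}
Theorem~\ref{thm:div} is Theorem~9 of~\cite{EIT}. The appendix of that paper
also asserts an extension to subjective disutilities $d_j$, in which each agent
measures her envy by her own function and the housekeeper's envy towards $j$ is
measured by $d_j$. This extension is false. Take two agents with budget $1$ and
two chores of size $3$, where agent $k$ assigns density $1$ to $c_k$ and density
$0$ to the other chore. The housekeeper keeps at least one unit of each chore,
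so each agent $k$ must spend her entire budget on $c_k$. But then
$d_1(X_1)=1>0=d_1(X_2)$.
\end{remark}

\section{Conclusion}
We have given a short proof that \textsc{DensestFirst} is EF2 for additive,
agent-independent sizes and disutilities. The proof explains why two chores are
removed: the first leaves room in the other agent's budget, and the second is
the usual loss from letting the least burdened agent move next. Since EF1 is now
known to be achievable in polynomial time~\cite{HMZ,LT}, it would be interesting
to find a greedy EF1 algorithm for general budgets with a similarly short
analysis.

\begin{thebibliography}{11}
\bibitem{BCS}
Barman, S., Caragiannis, I., Shyam, S.: Existence and computation of fair
allocations under constraints. arXiv:2603.00411 (2026)

\bibitem{BKSSa}
Barman, S., Khan, A., Shyam, S., Sreenivas, K.V.N.: Finding fair allocations
under budget constraints. In: AAAI (2023). Numbering follows arXiv:2208.08168

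\bibitem{BKSSb}
Barman, S., Khan, A., Shyam, S., Sreenivas, K.V.N.: Guaranteeing envy-freeness
under generalized assignment constraints. In: EC (2023). arXiv:2305.01339

\bibitem{BM}
Bogomolnaia, A., Moulin, H.: A new solution to the random assignment problem.
Journal of Economic Theory \textbf{100}(2), 295--328 (2001)

\bibitem{CKMS}
Chaudhury, B.R., Kavitha, T., Mehlhorn, K., Sgouritsa, A.: A little charity
guarantees almost envy-freeness. SIAM Journal on Computing \textbf{50}(4),
1336--1358 (2021)

\bibitem{EIT}
Elkind, E., Igarashi, A., Teh, N.: Fair division of chores with budget
constraints. In: SAGT, pp.~55--71 (2024). Numbering follows arXiv:2410.23979

\bibitem{FNS}
Feldman, M., Nutov, Z., Shoham, E.: Practical budgeted submodular maximization.
Algorithmica \textbf{85} (2023)

\bibitem{GLW}
Gan, J., Li, B., Wu, X.: Approximately envy-free budget-feasible allocation.
arXiv:2106.14446 (2021). Conference version in AAMAS (2023)

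\bibitem{HMZ}
Hu, T., Mei, L., Zhang, G.: Computing EF1 allocations under budget constraints
in polynomial time. arXiv:2611.12740 (2026)

\bibitem{LT}
Lim, E., Teh, N.: Computing feasible EF1 allocations under generalized
assignment constraints. arXiv:2611.34488 (2026)

\bibitem{WLG}
Wu, X., Li, B., Gan, J.: Budget-feasible maximum Nash social welfare is almost
envy-free. In: IJCAI (2021)
\end{thebibliography}
\end{document}
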